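# Optimal Exponents for Learning DNF Formulas from Satisfying Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees only satisfying assignments of an unknown $k$-term DNF formula over $n$ variables. It may miss an $\varepsilon$-fraction of them, and its false positives may amount to an $\eta$-fraction of their number. For uniform samples the best running time known is $n^{O(\log(k/\varepsilon))}$, with $\eta=\varepsilon$. For $q$-bounded distributions no quasi-polynomial algorithm has been known.

We show that time $n^{O(\log k)}\,\mathrm{poly}(1/\varepsilon,\min\{1/\eta,2^k\})$ suffices for uniform samples, even if $\eta=0$. For $q$-bounded distributions we give the first quasi-polynomial learner. For $\eta\le k^{-\Omega(1)}$ its exponent is $O(\ell\log(1+k/\ell))$ with $\ell=\min\{k,\log(1/\eta)\}$, whatever $q$ is. Both exponents are optimal up to a constant factor for statistical query algorithms, the second one for every fixed $q>1$. The method also improves Verbeurgt's bound for learning DNF from labelled examples from $n^{O(\log(k/\varepsilon))}$ to $n^{O(\log k)}\,\mathrm{poly}(1/\varepsilon)$.

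**Keywords:** learning from positive samples, DNF formulas, relative error, $q$-bounded distributions, statistical queries

## 1 Introduction

Valiant [25] asked whether DNF formulas can be learned from positive examples alone. If the distribution is arbitrary, proper learning without false positives fails already for two terms [18]. One therefore considers the uniform distribution or, more generally, *$q$-bounded* distributions, in which any two probabilities differ by a factor of at most $q$ [8]. A formula may have very few satisfying assignments, so errors should be measured relative to these.

Two incomparable results are known in this setting. De, Diakonikolas, and Servedio [5] learn a sampler for a $k$-term DNF from uniform satisfying assignments in time $n^{O(\log(k/\varepsilon))}$. This bound is quasi-polynomial in $k$, but it is not polynomial in $1/\varepsilon$, and false positives occur. Liśkiewicz, Lutter, and Reischuk [15] learn properly and without false positives under any $q$-bounded distribution. Their bound is polynomial in $q/\varepsilon$, but the exponent of $n$ is about $2^k$. They point out that it is unclear whether the approach of [5] extends to $q$-bounded distributions, and they leave the case of logarithmically many terms open.

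This paper asks which of the following parameters must enter the exponent of $n$, and how:

(a) the number $k$ of terms,

(b) the relative rate $\varepsilon$ of false negatives,

(c) the relative rate $\eta$ of false positives,

(d) the bound $q$ on the distribution.

### 1.1 Our Contribution

For the uniform distribution only (a) matters, and the exponent is $O(\log k)$ (Theorem 1). False positives can be avoided altogether at the price of a factor $2^{O(k)}$. In particular, log-term DNF formulas can be learned without false positives from polynomially many uniform positive samples in time $n^{O(\log\log n)}\,\mathrm{poly}(1/\varepsilon)$.

For $q$-bounded distributions (c) matters as well. Define
$$\Delta(k,\eta):=\ell\log(1+k/\ell),\qquad\text{where }\ell=\min\{k,\log(1/\eta)\}.$$
We obtain a learner with running time $n^{O(\Delta(k,\eta/k))}\,\mathrm{poly}(q/\varepsilon)$ for all $\varepsilon\ge 2^{-k/\eta}$ (Theorem 2). Both learners output a DNF formula with $O(k\log(1/\varepsilon))$ terms.

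The learners use their samples only through statistical queries. We prove that every learner of this kind needs exponent $\Omega(\log k)$ for $q=1$, and exponent $\Omega(\Delta(k,\eta))$ for every fixed $q>1$ (Theorem 3). The latter bound matches Theorem 2 whenever $0\le\eta\le k^{-\Omega(1)}$. Thus the result of [5] does extend to $q$-bounded distributions, but for statistical query algorithms its running time does not. For $k=n$ and $\varepsilon=\eta=1/n$ the complexity is $n^{\Theta(\log n)}$ if $q=1$, and $n^{\Theta(\log^2 n)}$ if $q=1.01$.

| distribution | false positives | previous exponent | this paper |
|---|---|---|---|
| uniform | $\eta=\varepsilon$ | $O(\log(k/\varepsilon))$ [5] | $\Theta(\log k)$ |
| uniform | none | $O(2^k)$ [15]; $O(k)$ with CNF hypotheses [25] | $\Theta(\log k)$ |
| $q$-bounded | $\eta=k^{-\Theta(1)}$ | as for $\eta=0$ | $\Theta(\log^2k)$ |
| $q$-bounded | none | $O(2^k)$ [15]; $O(k)$ with CNF hypotheses [25] | $\Theta(k)$ |

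Table 1: The exponent of $n$ for learning $k$-term DNF from positive samples with relative error. Lower bounds refer to statistical queries. The upper bound in the second row carries a factor $2^{O(k)}$.

Three consequences follow.

- Hypotheses with at most $k$ terms can be found at the price of a factor $2^{O(k^2)}$ (Corollary 1).
- From labelled examples, DNF can be learned under $q$-bounded distributions in time $n^{O(\log k)}\,\mathrm{poly}(q/\varepsilon)$ (Corollary 2).
- Monotone DNF with $2^{O(\sqrt{\log n})}$ terms can be learned from uniform labelled examples in time polynomial in both $n$ and $1/\varepsilon$ (Corollary 3).

The main new step finds a term that covers a $1/k$-share of the still uncovered satisfying assignments, at a cost only polynomial in the inverse of their mass. The uncovered part of a term may be small and irregular, and may satisfy many literals that do not belong to the term. We show that there are only logarithmically many such literals, and that a single frequent pattern in the *original* distribution identifies all of them.

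### 1.2 Related Work

Verbeurgt [26] learns DNF from uniform labelled examples in time $n^{O(\log(k/\varepsilon))}$ by greedy covering. To our knowledge, neither this bound nor that of [5] has been improved beyond the constant in the exponent; see [4] for a recent use of the latter. For monotone DNF, Servedio [22] handles $2^{O(\sqrt{\log n})}$ terms at constant accuracy, and Feldman [7] achieves time $\mathrm{poly}(n)(k\log(k/\varepsilon))^{O(\log(k/\varepsilon))}$. Chen and Moitra [3] learn mixtures of $k$ subcubes in time $O_k(n^{O(\log k)})\,\mathrm{poly}(1/\varepsilon)$. The uniform distribution on a union of $k$ overlapping subcubes is in general not such a mixture.

Lee, Mehrotra, and Zampetakis [14] study positive samples from smooth distributions. Together with known polynomial approximations [23], their theorem gives the exponent $O(\log k\cdot\log(kq/(\varepsilon\alpha)))$ for formulas satisfied by an $\alpha$-fraction of the cube. In our setting $\alpha$ may be exponentially small. A statistical query lower bound for the related problem of truncated Gaussians appears in [6].

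We use several known ideas. Reading a term off the literals common to many samples is the basis of [5]. Our seeds resemble those of [10], and the entropy count follows the proof of Chang's inequality in [11]. Matching moments serve as certificates in testable learning [9], and our reweighting is an iteration in the style of [24]. Lemma 4 refines Tal's Fourier tail bound [23] for very small errors. It uses Razborov's encoding argument [19], with terms counted in the spirit of [21]. Lemma 5 is the construction of Bazzi and Razborov [1, 20]. The lower bound combines the method of [2] with an OR of parities, a standard example for limited independence [16].

Section 2 fixes the model and Section 3 presents the learner. Its two subroutines are treated in Sections 4 and 5, and Section 6 completes the analysis. Section 7 contains the lower bound.

## 2 Preliminaries and Definitions

Let $n,k\ge2$ and $\mathcal X=\{0,1\}^n$, and let $\log$ be the binary logarithm. We identify a formula with its set of satisfying assignments and with the indicator function of that set. Thus a monomial $M$ is a nonempty subcube, and $|M|$ is its number of points. The variables not occurring in $M$ are *free*. The target $\varphi$ is a union of at most $k$ monomials. A monomial $M\subseteq\varphi$ is an *implicant*. It is *prime* if deleting any one of its literals gives a non-implicant.

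The distribution $D$ of the samples is *$q$-bounded on $\varphi$*: its support is $\varphi$, and $D(x)\le qD(y)$ for all $x,y\in\varphi$. Every implicant $T$ then satisfies
$$\frac{D(T)}{q|T|}\le D(x)\le\frac{q}{|T|}\qquad(x\in T).\tag{1}$$

**Definition 1.** *Let $0<\varepsilon\le1/2$ and $0\le\eta\le1/2$. A hypothesis $h$ is* $(\varepsilon,\eta)$-accurate *if $D(\varphi\setminus h)\le\varepsilon$ and $|h\setminus\varphi|\le\eta|\varphi|$. A learner is given $k,q,\varepsilon,\eta,\delta$ and independent samples from $D$. It must output such an $h$ with probability at least $1-\delta$.*

For $q=1$ an accurate DNF hypothesis yields a sampler in the sense of [5]. Indeed, the uniform distribution on $h$ can be generated efficiently [12], and its total variation distance from $D$ is at most $\varepsilon+\eta$.

A *statistical query* [13] of tolerance $\tau$ is a function $\psi:\mathcal X\to[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_D[\psi]$. We write $\tilde D(A)$ for the answer to the indicator of a set $A$. Suppose all queries come from a family $\Psi$ fixed in advance. By Hoeffding's inequality, the averages over one sample of size
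$$O\big(\tau^{-2}\log(|\Psi|/\delta)\big)\tag{2}$$
are then valid answers to all of them with probability at least $1-\delta$.

Put $\Lambda(\ell)=\ell\log(1+k/\ell)$, so that $\Delta(k,\eta)=\Lambda(\min\{k,\log(1/\eta)\})$ and $\Delta(k,0)=k$. The function $\Lambda$ is increasing. It satisfies $\Lambda(c\ell)\le c\Lambda(\ell)$ for $c\ge1$, and $\Lambda(\ell)\ge\ell$ for $\ell\le k$.

The uniform distribution on a cube is denoted by $U$. For a set $R$ of variables, let $\chi_R(x)=(-1)^{\sum_{i\in R}x_i}$ and $\hat f(R)=\mathbb E_U[f\chi_R]$. The next fact is standard; compare [15, Lemma 10].

**Lemma 1.** *If a monomial $M$ is not an implicant, then $|M\setminus\varphi|\ge2^{-k}|M|$.*

*Proof.* Take $x\in M\setminus\varphi$. For each monomial of $\varphi$ choose a variable on which $x$ violates it. Every point of $M$ that agrees with $x$ on these at most $k$ variables lies outside $\varphi$. □

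## 3 The Main Algorithm

The learner covers $\varphi$ greedily. In each round it lists candidate monomials, removes those with many false positives, and takes the most useful survivor. Its parameters are
$$r=\lceil2k\ln(1/\varepsilon)\rceil,\qquad\kappa=\frac{\varepsilon}{16k},\qquad\zeta=\max\Big\{\frac{\eta}{2r},\,2^{-k-1}\Big\}.$$

**Definition 2.** *A* $\zeta$-filter *receives a list of monomials $M$ with $D(M)\ge\kappa$, at least one of which is an implicant. It keeps all implicants, and every monomial it keeps satisfies $|M\setminus\varphi|\le\zeta|M|$.*

**Algorithm 1:** `Learn-DNF` (tolerance $\kappa$)

1. Set $h\leftarrow\emptyset$. Perform steps 2–6 at most $r$ times, then return $h$.
2. Set $E\leftarrow\mathcal X\setminus h$. If $\tilde D(E)\le\varepsilon/2$, return $h$.
3. Set $\mathcal L\leftarrow$ `Candidates`$(E)$.
4. Delete from $\mathcal L$ every $M$ with $\tilde D(M\cap E)<2\kappa$.
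5. Apply a $\zeta$-filter to $\mathcal L$.
6. Add to $h$ a monomial $M\in\mathcal L$ that maximizes $\tilde D(M\cap E)$.

The two theorems below differ only in the filter.

**Theorem 1.** *For uniformly distributed satisfying assignments, `Learn-DNF` finds with probability at least $1-\delta$ an $(\varepsilon,\eta)$-accurate DNF formula with $O(k\log(1/\varepsilon))$ terms. With $z=\min\{1/\eta,2^k\}$, it uses $\mathrm{poly}(n,k,1/\varepsilon,z,\log(1/\delta))$ samples and time*
$$n^{O(\log k)}\cdot\mathrm{poly}(1/\varepsilon,\,z,\,\log(1/\delta)).$$

**Theorem 2.** *Let $\eta=0$ or $\varepsilon\ge2^{-k/\eta}$. For every $q$-bounded distribution, `Learn-DNF` finds with probability at least $1-\delta$ an $(\varepsilon,\eta)$-accurate DNF formula with $O(k\log(1/\varepsilon))$ terms. Its time and sample size are bounded by*
$$n^{O(\Delta(k,\eta/k))}\cdot\mathrm{poly}(q/\varepsilon,\,\log(1/\delta)).$$
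*For $\eta=0$ the inclusion $h\subseteq\varphi$ holds with certainty.*

All hidden constants are absolute. The definition in [15] requires $h\subseteq\varphi$ with certainty. Theorem 1 guarantees this inclusion only with probability $1-\delta$.

## 4 Generating Candidate Monomials

Let
$$\gamma=1/40,\qquad u=\lceil40\ln k\rceil,\qquad\beta=\kappa\gamma^u,\qquad\theta=(\beta/q)^3.$$
Note that $1/\theta=\mathrm{poly}(kq/\varepsilon)$.

**Algorithm 2:** `Candidates`$(E)$ (tolerance $\theta/4$)

For every monomial $\rho$ with at most $u$ literals and $\tilde D(E\cap\rho)\ge\beta/2$:

1. Let $B$ be the conjunction of all literals $\lambda$ with $\tilde D(E\cap\rho\cap\lambda)\ge(1-2\gamma)\tilde D(E\cap\rho)$. If $B$ is contradictory, skip $\rho$.
2. Build assignments to the variables of $B$, one variable at a time. At each stage keep only the partial assignments $A$, viewed as monomials, with $\tilde D(A)\ge3\theta/4$.
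3. For every complete assignment $B'$ obtained, output the conjunction of the literals common to $B$ and $B'$.

Step 1 looks only at the uncovered region $E$, whereas step 2 looks at all of $D$.

**Proposition 1.** *Let $D(E)\ge\varepsilon/4$. Then `Candidates`$(E)$ uses $n^{O(\log k)}\,\mathrm{poly}(q/\varepsilon)$ queries and steps, and its output contains every implicant $T$ with $D(E\cap T)\ge D(E)/k$.*

Fix such a $T$. We first find a short *seed* $\rho$ under which the frequencies of literals in $E$ approximate those in $E\cap T$.

**Lemma 2.** *There is a monomial $\rho$ with at most $u$ literals such that $D(E\cap\rho\cap T)\ge\beta$ and, for every literal $\lambda$,*
$$D(\lambda\mid E\cap\rho\cap T)<D(\lambda\mid E\cap\rho)+\gamma.\tag{3}$$

*Proof.* Start with $\rho=\mathcal X$. As long as some literal $\lambda$ violates (3), add it to $\rho$. Each step multiplies $D(T\mid E\cap\rho)$ by
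$$\frac{D(\lambda\mid E\cap\rho\cap T)}{D(\lambda\mid E\cap\rho)}\ge\frac1{1-\gamma}\ge e^\gamma.$$
This conditional probability starts at $1/k$ or more and never exceeds 1, so there are at most $u$ steps. Each step multiplies $D(E\cap\rho\cap T)$ by $D(\lambda\mid E\cap\rho\cap T)\ge\gamma$. The initial value is at least $\varepsilon/(4k)\ge\kappa$, so the final value is at least $\beta$. □

**Lemma 3.** *For this seed, step 1 produces a monomial $B$ that consists of all literals of $T$ and $j$ further literals, where $2^j\le(q/\beta)^2$.*

*Proof.* We have $\tilde D(E\cap\rho)\ge\beta/2$, so the algorithm considers $\rho$. The quotient $\tilde D(E\cap\rho\cap\lambda)/\tilde D(E\cap\rho)$ differs from $D(\lambda\mid E\cap\rho)$ by at most $2(\theta/4)/(\beta/2)\le\gamma$.

If $\lambda$ is a literal of $T$, then (3) gives $D(\lambda\mid E\cap\rho)>1-\gamma$, so $\lambda$ belongs to $B$. Conversely, every literal $\lambda$ of $B$ has $D(\lambda\mid E\cap\rho)\ge1-3\gamma$. Hence $B$ is not contradictory, and (3) applied to the complement $\bar\lambda$ gives
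$$D(\bar\lambda\mid E\cap\rho\cap T)<4\gamma=1/10.$$

Let $Y$ be drawn from $D$ conditioned on $E\cap\rho\cap T$. By (1), no value of $Y$ has probability above $q/(\beta|T|)$. The entropy of $Y$ is therefore at least $\log|T|-\log(q/\beta)$.

On the other hand, only the $\log|T|$ free coordinates of $T$ contribute to this entropy. Among them, $j$ take a prescribed value with probability above $9/10$, and each of these has entropy below $1/2$. By subadditivity the entropy of $Y$ is at most $\log|T|-j/2$. Thus $j\le2\log(q/\beta)$. □

Guessing which $j$ literals to delete could cost $n^j$ steps, which would put $\log(q/\varepsilon)$ back into the exponent. Step 2 avoids the guess.

*Proof (Proposition 1).* Let $B'$ arise from $B$ by negating the $j$ additional literals. Then $B'\subseteq T$ and $|B'|=2^{-j}|T|$. By (1) and Lemma 3,
$$D(B')\ge2^{-j}D(T)/q\ge(\beta/q)^3=\theta.$$
Every prefix of $B'$ has at least this mass, so step 2 finds $B'$. The literals common to $B$ and $B'$ are exactly those of $T$.

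There are at most $(2n+1)^u$ choices of $\rho$. The partial assignments kept at one stage of step 2 are disjoint subcubes of mass at least $\theta/2$, so there are at most $2/\theta$ of them. This gives the bound on the cost. □

## 5 Testing Candidates without Negative Samples

For the uniform distribution it suffices to compare densities.

**Proposition 2.** *For $q=1$ there is a $\zeta$-filter that makes one query of tolerance $\zeta\kappa/8$ per monomial.*

*Proof.* Let $a(M)=|M\cap\varphi|/|M|$ and $s(M)=\tilde D(M)/|M|$. Since $D(M)\ge\kappa$, we have $s(M)=(1\pm\zeta/8)\,a(M)/|\varphi|$. The list contains an implicant, so the largest score is $s^*=(1\pm\zeta/8)/|\varphi|$. Keep $M$ if $s(M)\ge(1-\zeta/2)s^*$.

Implicants are kept because $1-\zeta/8\ge(1-\zeta/2)(1+\zeta/8)$. Every kept monomial has $a(M)\ge(1-\zeta/2)(1-\zeta/8)/(1+\zeta/8)\ge1-\zeta$. □

For $q>1$, missing points can be hidden by giving more weight to the others. We therefore test whether $D$ can be *reweighted* on $M$ so that its low-degree moments become those of the uniform distribution on $M$. Define
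$$d=\lceil\log(4k^3/\zeta)\rceil,\qquad K=\sum_{i\le d}\binom ki,\qquad v=2d+\lceil\log K\rceil,\qquad t=3d+20v.$$
Since $K\le\binom{k+d}{d}\le(e(1+k/d))^d$, we have
$$t=O(d+\Lambda(d)).\tag{4}$$

Further let $N=(n+1)^t$, $\sigma=\zeta/(8N)$ and $W=q/\kappa$. For a weight function $w:M\to[0,W]$ and a set $R$ of at most $t$ free variables of $M$, put
$$e_R(w)=[R=\emptyset]-\sum_{x\in M}D(x)w(x)\chi_R(x).$$
There are at most $N$ such sets. One query of tolerance $\sigma/(4W)$ gives an estimate $\tilde e_R$ within $\sigma/4$ of $e_R(w)$.

**Algorithm 3:** `Reweight`$(M)$

1. Set $w\leftarrow0$. Perform steps 2–3 at most $\lfloor2W^2/\sigma^2\rfloor+1$ times, then reject $M$.
2. If $|\tilde e_R|\le\sigma$ for all $R$, keep $M$ and stop.
3. Choose $R$ with $|\tilde e_R|>\sigma$. Replace $w$ by $w+\mathrm{sign}(\tilde e_R)\,\sigma\chi_R$, and clip its values to $[0,W]$.

**Proposition 3.** *For every $q$, applying `Reweight` to each monomial is a $\zeta$-filter. The cost per monomial and the inverse tolerance are at most $n^{O(t)}\,\mathrm{poly}(q/\varepsilon)$. If the queries are answered by averages over one sample of satisfying assignments, then every kept monomial satisfies $|M\setminus\varphi|\le\zeta|M|$ with certainty.*

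The proof needs a polynomial of degree $t$ that approximates a DNF from above. The degree $O(d\log k)$ supplied by [23] is too large when $\zeta$ approaches $2^{-k}$, so we derive the required bound directly.

**Lemma 4.** *Every DNF $f$ with at most $k$ terms satisfies $\sum_{|R|\ge10v}\hat f(R)^2\le2^{-d}$.*

*Proof.* Let $S$ be a set of $d$ variables and $\rho$ an assignment to the other variables. The coefficient of $\chi_S$ in the restriction $f|_\rho$ is $c(S,\rho)=\sum_{R\supseteq S}\hat f(R)\chi_{R\setminus S}(\rho)$. Call $(S,\rho)$ *full* if $c(S,\rho)\ne0$, and let $F$ be the number of full pairs. By Parseval's identity and $|c(S,\rho)|\le1$,
$$\sum_R\binom{|R|}{d}\hat f(R)^2=\sum_S\mathbb E_\rho\big[c(S,\rho)^2\big]\le2^{d-n}F.\tag{5}$$

Fix an order of the monomials of $f$. Given a full pair, put $\rho_0=\rho$ and proceed as follows while $\rho_{i-1}$ leaves some variable unassigned. We maintain that the top Fourier coefficient of $f|_{\rho_{i-1}}$ is nonzero, so this function is not constant.

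- Let $M_i$ be the first monomial not falsified by $\rho_{i-1}$. Its set $S_i$ of unassigned variables is nonempty.
- Let $a_i$ be the assignment to $S_i$ that satisfies $M_i$.
- Let $b_i$ be the first assignment to $S_i$ that keeps the top coefficient nonzero. It exists because the old top coefficient is a signed average of the new ones.
- Put $\rho_i=\rho_{i-1}b_i$.

The process ends after $p\le d$ steps, and $S_1,\dots,S_p$ partition $S$. List the variables of $M_1,\dots,M_p$ in order of first appearance, and let $V$ be their number. Then $S_i$ consists of the variables of $S$ that first appear in $M_i$.

*Case 1: $V\le v$.* Encode the pair by the point $y=\rho a_1\cdots a_p$, the $d$ bits $b_1\cdots b_p$, and the set of positions of $S$ in the list. This encoding is injective. Indeed, $M_i$ is the first monomial satisfied by $y_i=\rho b_1\cdots b_{i-1}a_i\cdots a_p$. Knowing $M_1,\dots,M_i$, we read off $S_i$ from the positions and obtain $y_{i+1}$ from the next $|S_i|$ bits. Starting from $y_1=y$, this recovers $S$ and then $\rho$. So there are at most $2^{n+d}\binom vd$ such pairs.

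*Case 2: $V>v$.* There are at most $K$ choices for the set $\{M_1,\dots,M_p\}$, and then $\binom Vd$ choices for $S$. Since $\rho$ falsifies no $M_i$, it is determined on the other $V-d$ listed variables. This leaves $2^{n-V}$ choices for $\rho$. The quantity $\binom Vd2^{-V}$ is nonincreasing for $V\ge2d$. So there are at most $K\binom vd2^{n-v}\le2^{n-2d}\binom vd$ such pairs.

Hence the right side of (5) is at most $5^d\binom vd$. The claim follows because $\binom{|R|}{d}\ge10^d\binom vd$ for $|R|\ge10v$. □

**Lemma 5.** *For every DNF $f$ with at most $k$ terms there is a polynomial $P\ge f$ of degree at most $t$ with $\mathbb E_U[P]\le\mathbb E_U[f]+\zeta/2$.*

*Proof.* Shorten every monomial with more than $d$ literals to $d$ literals. The resulting formula $f'=\bigvee_iT_i$ satisfies $f'\ge f$ and $\mathbb E_U[f'-f]\le k2^{-d}\le\zeta/4$. Let $g_i=\prod_{j<i}(1-T_j)$. Then $f'=\sum_iT_ig_i$ and $g_i=1-\sum_{j<i}T_jg_j$.

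Let $\tilde g_i$ be the part of $g_i$ of degree below $10v$. Since $1-g_i$ is a DNF, Lemma 4 gives $\|g_i-\tilde g_i\|_2^2\le2^{-d}$. Put
$$p_i=1-\sum_{j<i}T_j\tilde g_j,\qquad P=\sum_iT_i\,p_i^2.$$
The degree of $P$ is at most $3d+20v=t$, and $\|p_i-g_i\|_2\le k2^{-d/2}$.

Whenever $g_i(x)=1$, we also have $p_i(x)=1$. Thus $p_i^2-g_i=(p_i-g_i)^2$ everywhere. It follows that $P-f'=\sum_iT_i(p_i-g_i)^2$ is nonnegative and has expectation at most $k^32^{-d}\le\zeta/4$. □

*Proof (Proposition 3).* Let $M$ be an implicant and put $w^*(x)=1/(|M|D(x))$ for $x\in M$. By (1) and $D(M)\ge\kappa$, this function takes values in $[0,W]$. Moreover,
$$e_R(w)=\sum_{x\in M}D(x)\,(w^*(x)-w(x))\,\chi_R(x).$$
The potential $\sum_{x\in M}D(x)(w^*(x)-w(x))^2$ is initially at most $W^2$. In step 3 we have $\mathrm{sign}(\tilde e_R)\,e_R(w)\ge3\sigma/4$. The update therefore lowers the potential by at least $2\sigma\cdot3\sigma/4-\sigma^2=\sigma^2/2$, and clipping does not raise it. So at most $2W^2/\sigma^2$ updates occur, and $M$ is kept.

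Conversely, suppose $M$ is kept with weight function $w$. Then $|e_R(w)|\le2\sigma$ for all $R$. Apply Lemma 5 to the restriction of $\varphi$ to the cube $M$. The resulting $P$ is nonnegative, so $|\hat P(R)|\le\mathbb E_U[P]$ for all $R$. Also $P\ge1$ wherever $D$ is positive. Consequently,
$$1-2\sigma\le\sum_{x\in M}D(x)w(x)P(x)=\sum_R\hat P(R)\big([R=\emptyset]-e_R(w)\big)\le(1+2\sigma N)\,\mathbb E_U[P].$$
Since $2\sigma N=\zeta/4$, this gives $\mathbb E_U[P]\ge1-\zeta/2$. Hence $|M\cap\varphi|\ge(1-\zeta)|M|$.

The last paragraph uses only that $D$ vanishes outside $\varphi$ and that the answers are accurate. Both conditions always hold for the empirical distribution of a positive sample, which proves the claim about certainty. The cost bounds follow from $1/\zeta\le2^t$ and $k\le 2^t$. □

## 6 The Complexity and Correctness of `Learn-DNF`

**Lemma 6.** *Suppose all queries are answered within their tolerance. If step 5 keeps all implicants, then $D(\varphi\setminus h)\le\varepsilon$. If step 5 is a $\zeta$-filter, then also $|h\setminus\varphi|\le\eta|\varphi|$.*

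*Proof.* If the algorithm returns in step 2, then $D(E)\le\varepsilon/2+\kappa\le\varepsilon$. In any other round $D(E)\ge\varepsilon/4$, and some monomial $T$ of $\varphi$ has $D(E\cap T)\ge D(E)/k\ge4\kappa$. By Proposition 1, $T$ is listed. It survives step 4, and all survivors have mass at least $\kappa$. So the filter receives a legal input and keeps $T$. The monomial chosen in step 6 thus satisfies
$$D(M\cap E)\ge D(E)/k-2\kappa\ge D(E)/(2k).$$
After $r$ rounds the uncovered mass is at most $e^{-r/(2k)}\le\varepsilon$.

If $\zeta=2^{-k-1}$, then by Lemma 1 a $\zeta$-filter keeps only implicants. Otherwise $\zeta=\eta/(2r)$. Every chosen monomial then has $|M|\le2|\varphi|$ and contributes at most $2\zeta|\varphi|=\eta|\varphi|/r$ false positives. □

We answer all queries from a single sample. If an inaccurate sample leads to an empty list or to exceeding the stated time bound, the algorithm returns its current hypothesis.

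*Proof (Theorem 1).* Use the filter of Proposition 2. Every query is the indicator of a set $M\setminus h$, where $M$ is a conjunction of literals and $h$ has at most $r$ terms. There are $2^{O(rn)}$ such sets. The inverse tolerance is $\mathrm{poly}(k,1/\varepsilon,1/\zeta)$, and $1/\zeta\le2rz$. Now (2) gives the sample size, Proposition 1 the running time, and Lemma 6 the accuracy. □

*Proof (Theorem 2).* Use the filter of Proposition 3. If $\eta>0$, the assumption on $\varepsilon$ gives $r=O(k^2/\eta)$. In all cases, therefore, $d=O(\min\{k,\log(k/\eta)\})$, and (4) yields $t=O(\Delta(k,\eta/k))$.

A query of `Reweight` is determined by $M$, $R$ and the sequence of earlier updates. Hence $\log|\Psi|$ in (2) is at most $n^{O(t)}\,\mathrm{poly}(q/\varepsilon)$. Since $t\ge\log k$, the resource bounds follow from Propositions 1 and 3. Accuracy follows from Lemma 6. For $\eta=0$, the last statement of Proposition 3 and Lemma 1 show that only implicants are ever added. □

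In the following corollaries we suppress the polynomial dependence on $1/\delta$.

**Corollary 1.** *For $\eta=0$, Theorems 1 and 2 hold with hypotheses of at most $k$ terms if the running time is multiplied by $2^{O(k^2)}$.*

*Proof.* Write $\varphi$ as a union of at most $k$ prime implicants. For $\eta=0$ the filter keeps exactly the implicants. In step 5, apply it also to all monomials obtained from members of $\mathcal L$ by deleting one literal. This identifies the prime implicants in $\mathcal L$.

A $k$-term DNF has at most $2^k-1$ prime implicants [17]. In place of step 6, branch on those found, up to depth $k$, and return any hypothesis that passes step 2. The search tree has at most $2^{k^2}$ nodes. At every node that fails step 2, the proof of Lemma 6 shows that some branch adds a new term of the chosen representation. Along these branches step 2 is passed after at most $k$ additions. □

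**Corollary 2.** *From labelled examples drawn from a $q$-bounded distribution $\mu$ on $\mathcal X$, $k$-term DNF can be learned to error $\varepsilon$ in time $n^{O(\log k)}\,\mathrm{poly}(q/\varepsilon)$. The learner uses $\mathrm{poly}(n,k,q/\varepsilon)$ examples, and its hypothesis has $O(k\log(1/\varepsilon))$ terms.*

*Proof.* Estimate $\mu(\varphi)$ within $\varepsilon/4$, and return $\emptyset$ if the estimate is below $3\varepsilon/4$. Otherwise $\mu(\varphi)\ge\varepsilon/2$, so we can sample efficiently from $D=\mu(\cdot\mid\varphi)$.

Draw $O((r/\varepsilon)(n+\log(1/\delta)))$ further examples, and let step 5 reject each monomial that contains a negative one. Implicants are kept. By a union bound over the $3^n$ monomials, with high probability all kept monomials have $\mu(M\setminus\varphi)\le\varepsilon/r$. By Lemma 6 the total error is at most $2\varepsilon$. The resources are bounded as in Theorem 1, and it remains to rescale $\varepsilon$ and $\delta$. □

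**Corollary 3.** *Monotone $k$-term DNF can be learned from uniform labelled examples in time $k^{O(\log k)}\,\mathrm{poly}(n/\varepsilon)$.*

*Proof.* As in [22, 7], we first discard variables of small influence. Let $m\ge1/\varepsilon$ bound the sample size in Corollary 2, and put $\xi=\delta/(nm)$. By monotonicity, the influence of $x_i$ is $I_i=\mathbb E_U[\varphi\mid x_i=1]-\mathbb E_U[\varphi\mid x_i=0]$. Estimating these values gives a set $J$ of variables with $I_i\ge\xi$ inside $J$ and $I_i\le2\xi$ outside.

Every variable of $J$ occurs in a term with at most $\log(2k/\xi)$ literals. Thus $|J|=O(k\log Z)$, where $Z=nk/(\varepsilon\delta)$. Resampling the variables outside $J$ changes $\varphi$ with probability at most $n\xi$. So some way of fixing them gives a $k$-term DNF $\varphi'$ on $J$ at distance at most $n\xi\le\varepsilon$ from $\varphi$. With probability at least $1-\delta$, the two formulas agree on all $m$ examples.

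Corollary 2 applied to $J$ now takes time $(k\log Z)^{O(\log k)}\,\mathrm{poly}(Z)$. This is $k^{O(\log k)}\,\mathrm{poly}(Z)$, because $\log k\cdot\log\log Z\le\log^2k+(\log\log Z)^2$. Finally, rescale $\varepsilon$ and $\delta$. □

## 7 Infeasibility of Smaller Exponents

The learners of Theorems 1 and 2 are statistical query algorithms. Their number of queries and their inverse tolerance obey the stated time bounds. We now bound these resources from below, for arbitrary hypotheses.

**Theorem 3.** *For every $q\ge1$ there is a constant $c>0$ with the following property. Let $0\le\eta\le1/16$. Put $\Delta=\Delta(k,\eta)$ if $q>1$ and $\Delta=\log(k+1)$ if $q=1$, and let $n\ge2^{14}\Delta^3$. Suppose a randomized algorithm makes at most $Q$ statistical queries of tolerance $\tau$. Suppose that for every $k$-term DNF and every distribution that is $q$-bounded on it, the output is $(1/2,\eta)$-accurate with probability at least $2/3$. Then*
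$$Q/\tau^2\ge n^{c\Delta}/3.$$

*Proof.* Let $\ell^*=\min\{k,\lfloor\log(1/\eta)\rfloor-3\}$, so that $\Lambda(\ell^*)\ge\Delta(k,\eta)/5$. We use a parameter $\ell\in\{1,\ell^*\}$, to be chosen below, and put $b=\lfloor\log(k/\ell)\rfloor+1$. Then $\Lambda(\ell)/2\le b\ell\le2\Lambda(\ell)$.

*The targets.* Form $b\ell$ disjoint groups of $m=\lfloor n/(b\ell)\rfloor$ variables, arranged in $\ell$ blocks of $b$ groups. Choose one variable from each group, uniformly and independently. Let $S_i$ be the set chosen in block $i$, and let $z_i$ be the parity of the variables in $S_i$. The target is
$$\varphi=z_1\vee\dots\vee z_\ell,$$
a DNF with $\ell2^{b-1}\le k$ terms.

*The distributions.* For $I\subseteq[\ell]$ let $S_I=\bigcup_{i\in I}S_i$. With $\mathcal J=\{I:|I|\ge\ell/4\}$, define
$$D(x)=2^{-n}\Big(1-\frac1{|\mathcal J|}\sum_{I\in\mathcal J}\chi_{S_I}(x)\Big).$$
This is a probability distribution, and it vanishes outside $\varphi$. For $\ell=1$ it is uniform on $\varphi$.

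In general, write $|\mathcal J|=(1-p)2^\ell$. Hoeffding's inequality gives $p\le e^{-\ell/8}$. For $x\in\varphi$ the sum of $\chi_{S_I}(x)$ over all $I\subseteq[\ell]$ is zero, so $|2^nD(x)-1|\le p/(1-p)$. Thus, when $p<1/2$, the distribution $D$ is $1/(1-2p)$-bounded on $\varphi$. If $q>1$, it is therefore $q$-bounded as soon as $\ell$ is at least some constant $\ell_0(q)$.

Take $\ell=\ell^*$ if $q>1$ and $\ell^*\ge\ell_0(q)$, and take $\ell=1$ otherwise. In all cases $D$ is $q$-bounded on $\varphi$, we have $2^{-\ell}\ge8\eta$, and $16c\Delta\le\Lambda(\ell)\le\Delta$ for some $c=c(q)>0$. The assumption on $n$ gives $m\ge n/(4\Delta)\ge\max\{\sqrt n,\,2^{12}\ell^2\}$.

*A single query.* Fix $\psi:\mathcal X\to[-1,1]$. The random set $S_I$ is uniform over $m^{b|I|}$ distinct sets. By Parseval's identity,
$$\mathbb E\big[\hat\psi(S_I)^2\big]\le m^{-b|I|}.\tag{6}$$
The difference $\mathbb E_U[\psi]-\mathbb E_D[\psi]$ is the average of $\hat\psi(S_I)$ over $I\in\mathcal J$. Convexity and Markov's inequality give, for every $s>0$,
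$$\Pr\big[\,|\mathbb E_U[\psi]-\mathbb E_D[\psi]|>s\,\big]\le m^{-b\lceil\ell/4\rceil}/s^2.\tag{7}$$

*The whole run.* Let the oracle answer $\mathbb E_U[\psi]$ whenever this is legal, and $\mathbb E_D[\psi]$ otherwise. Fix the coins of the algorithm, and consider the run in which every answer is $\mathbb E_U[\psi]$. Let $h$ be its output, or $h=\emptyset$ if it gives none within $Q$ queries. This run does not depend on the target. By (7), the actual run coincides with it except with probability at most $Qm^{-b\ell/4}/\tau^2$.

It remains to show that $h$ is rarely accurate. By (7), we have $|U(h)-D(h)|\le1/8$ except with probability at most $64/m\le1/64$. Since $1-\varphi=2^{-\ell}\sum_I\chi_{S_I}$,
$$U(h\setminus\varphi)=2^{-\ell}\Big(U(h)+\sum_{I\ne\emptyset}\hat h(S_I)\Big).$$
By (6), the last sum has expected absolute value at most $(1+m^{-1/2})^\ell-1\le1/32$. So it is at least $-1/8$, except with probability at most $1/4$.

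Outside these two exceptional events, $D(h)\ge1/2$ implies $U(h)\ge3/8$. It then follows that $U(h\setminus\varphi)\ge2^{-\ell}/4>\eta$, so $h$ is not $(1/2,\eta)$-accurate. Averaging over the coins,
$$\frac23\le\frac{Q\,m^{-b\ell/4}}{\tau^2}+\frac1{64}+\frac14.$$
Therefore $Q/\tau^2\ge m^{b\ell/4}/3\ge n^{\Lambda(\ell)/16}/3\ge n^{c\Delta}/3$. □

For $\eta=0$ and $\ell=k$, the targets above are single clauses and the distributions are $(1+2^{-\Omega(k)})$-bounded. For log-term DNF, an inverse polynomial deviation from uniformity thus already raises the statistical query complexity from $n^{\Theta(\log\log n)}$ to $n^{\Theta(\log n)}$.

## 8 Conclusions

Candidate terms that cover a DNF formula can be found from its satisfying assignments in time $n^{O(\log k)}\,\mathrm{poly}(q/\varepsilon)$ under every $q$-bounded distribution. What separates $q=1$ from $q>1$ is the cost of ruling out false positives. We have determined this cost for statistical query algorithms when $0\le\eta\le k^{-\Omega(1)}$.

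For constant $\eta$ and $q>1$, our bounds leave the exponent between $\log k$ and $\log^2k$. Which is correct? And can the lower bound be extended to all algorithms under a standard complexity assumption?
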